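# The Distance-Query Complexity of Guaranteed Proportional Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-augmented generation routes a prompt to $k$ of $n$ simulated individuals, chosen to satisfy *proportionally representative fairness* (PRF). The fastest known algorithm that guarantees PRF reads every pairwise distance and takes $O(n^2\log n)$ time. For general metrics and all $2\le k\le n/2$, we determine up to logarithmic factors how many distances an always-correct algorithm must read. The answer is $\tilde\Theta(n^2/k+nk)$ for deterministic algorithms and $\tilde\Theta(nk)$ for zero-error randomized ones. For the stronger axiom mPJR+, both answers are $\Theta(n^2)$. The lower bounds hold on the unit sphere in $\mathbb R^n$. Our matching PRF algorithms may use exponential computation between queries. If failure probability $O(n^{-3})$ is allowed, however, exact PRF is attainable in expected time $O(nk\log^2 n)$.

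## 1. Introduction

A model that consults simulated people must decide, for each prompt, whom to consult. Anonymous (2026) formalize this decision as proportional clustering: embed the viewpoints of $n$ agents, then select $k$ agents so that every large and cohesive group has its share of nearby representatives. Because selection happens at inference time, its cost matters. They implement the *spatial expanding approval rule* (SEAR) in $O(n^2\log n)$ time, guaranteeing PRF and the *no over-representation property* (NORP).

This is nearly linear in the size of the distance matrix, so any substantial improvement must leave most distances unread. We ask **how many distances must be read to guarantee proportional representation**.

### 1.1. Overview of Approach

**Two obstacles.** An algorithm must rule out a cohesive group among agents it never compared, which costs order $nk$ queries. A deterministic algorithm can also be led to select agents whose apparent support disappears on inspection. Avoiding this costs order $n^2/k$ queries.

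**Showing that there are no others.** The main work is to match the sum of these bounds deterministically, with no slack in group size or distance. Our algorithm repeatedly tests the group that currently looks most cohesive, using a fixed table of coin flips. We show that every execution has a short description, and deduce that one table works for all instances.

### 1.2. Our Contributions

Throughout, $2\le k\le n/2$, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

1. **Deterministic selection.** PRF has query complexity $\tilde\Theta(n^2/k+nk)$, with or without NORP. The cost falls to $\tilde\Theta(n^{3/2})$ at $k\approx\sqrt n$ and then rises. SEAR's query count is thus optimal in order when $k$ or $n/k$ is constant, and off by a factor $\tilde\Theta(\sqrt n)$ in the middle.
2. **Randomized selection.** The zero-error query complexity of PRF is $\tilde\Theta(nk)$. A simple variant of SEAR satisfies exact PRF with high probability in expected time $O(nk\log^2n)$.
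3. **Approximate selection.** Relaxing distances by a factor $\alpha$ leaves the zero-error bounds unchanged, and leaves the deterministic bounds unchanged when $\alpha<2$. For general $\alpha$, we determine the exponent of $n/k$ in the deterministic bound within a factor of two.
4. **Stronger axioms.** Guaranteeing mPJR+ requires $\Omega(n^2)$ queries for every $k$ in our range. For that axiom, $O(n^2\log n)$ time is optimal up to the logarithm in our model.

## 2. Related Work

**Proportional clustering.** Building on Chen et al. (2019) and Aziz & Lee (2020), Aziz et al. (2024) introduced PRF and SEAR. Jerrett & Anshelevich (2025) introduced NORP and a variant of SEAR satisfying it. We reuse their budget arguments and the bookkeeping of Anonymous (2026). A later version of that paper (Kraiczy et al., 2026) obtains the same running time for mPJR+, an axiom studied by He et al. (2026). We know of no earlier subquadratic algorithm that always satisfies PRF in general metrics. Methods that sample voters (Chen et al., 2019; Kehne, 2026; Kraiczy et al., 2026) allow a probability of failure.

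**Deterministic metric algorithms.** The closest lower bounds concern 1-median (Chang, 2018), 1-center with outliers (Narayanan, 2018), dynamic $k$-center (Bateni et al., 2023), and $k$-median (Costa & Farokhnejad, 2025). Theorem 4.2 adapts their bounded-degree adversary. What is new is the dependence on the quota $n/k$ and the proof that this dependence is tight for exact PRF.

**Techniques.** Testing an optimistic solution is familiar from lazy shortest-path search (Dellin & Srinivasa, 2016). Doubling sampling rates is familiar from online set cover (Alon et al., 2009). Lemma C.1 uses deferred decisions, as in analyses of random greedy independent sets (Blelloch et al., 2012).

## 3. Representation with Distance Queries

### 3.1. Representation Guarantees

Let $\mathcal N$ be a set of $n$ agents in a metric space with distance $\Delta$. Agents may coincide. Write $q=n/k\ge2$ for the quota, $B(v,t)$ for the set of agents within distance $t$ of $v$, and $D(S)$ for the diameter of $S$. Let $\Delta(x,S)=\min_{i\in S}\Delta(x,i)$. A *slate* is a set of $k$ agents. A group $S$ is *$\ell$-large* if $|S|\ge\ell q$.

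**Definition 3.1 (PRF).** For $\alpha\ge1$, a slate $X$ satisfies *$\alpha$-PRF* if, for every $\ell\in[k]$ and every $\ell$-large $S$, at least $\ell$ members $x\in X$ have $\Delta(x,S)\le\alpha D(S)$. PRF is the case $\alpha=1$.

**Definition 3.2 (NORP).** A slate $X$ satisfies *NORP* if, for every $T\subseteq X$ with $|T|\ge2$, more than $(|T|-1)q$ agents lie within distance $D(T)$ of $T$.

These are the axioms used by Anonymous (2026). Other axioms measure cohesion by distance to a common candidate.

**Definition 3.3 (mJR).** A slate $X$ satisfies *$\alpha$-mJR* if, for every agent $c\notin X$ and every $1$-large $S$, some $x\in X$ has $\Delta(x,S)\le\alpha\max_{i\in S}\Delta(i,c)$.

When the candidates are the agents, $1$-mJR is implied by mPJR+, by mEJR+, and by the candidate-based version of PRF, also called mPJR (Kellerhals & Peters, 2024). Here PRF always refers to Definition 3.1.

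### 3.2. Query Model

An algorithm knows $n$ and $k$, and each *query* reveals one distance. A randomized algorithm is *zero-error* if its output is always correct. Its cost is its expected number of queries on the worst instance. Running times count a query as one step.

## 4. Lower Bounds

The first bound holds even for very coarse approximations.

**Theorem 4.1.** *For every $\alpha\ge1$, every deterministic or zero-error algorithm for $\alpha$-PRF needs at least $nk/24$ queries.*

The second bound is strongest when the slate is small.

**Theorem 4.2.** *For every $\alpha\ge1$, every deterministic algorithm for $\alpha$-PRF needs at least $nq^{1/\lfloor\alpha\rfloor}/96$ queries. For $\alpha<2$, this equals $n^2/(96k)$.*

Under mJR, a single row of the distance matrix can conceal a claim, so no row can be skipped.

**Theorem 4.3.** *For $1\le\alpha<2$, every deterministic or zero-error algorithm for $\alpha$-mJR needs at least $n(n-4)/8$ queries.*

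For $\alpha=1$, all three bounds hold for unit vectors in $\mathbb R^n$ with Euclidean distance. Proofs appear in Appendix A. SEAR with all agents as candidates satisfies mPJR+ (He et al., 2026, Proposition 9), so Theorem 4.3 is tight in order.

## 5. Matching the Lower Bounds

As in SEAR, each agent starts with budget $b_i=1$, and we write $b(S)=\sum_{i\in S}b_i$. To *elect* $v$, we add it to the slate and collect $q$ from the agents in order of distance from $v$, starting with $v$. Each agent pays as much as it can until $q$ is collected. Ties, here and below, are broken by a fixed rule.

Budgets remain multiples of $1/k$. In each election, only the last payer can retain part of its budget. Hence there are at most $n+k$ positive payments overall, and at most $k$ budgets lie strictly between $0$ and $1$.

### 5.1. Deterministic Selection

Let $L=\lceil\log_2q\rceil+1$. A *table* $\sigma$ assigns bits $\sigma(e,1),\dots,\sigma(e,L)$ to each pair $e$ of agents, with $\sigma(e,L)=1$.

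The algorithm maintains a set $K$ of queried pairs. Let $D_K(S)$ be the largest length of a pair of $K$ inside $S$, or $0$ if there is none. An integer $h\ge1$ controls the approximation. The main case is $h=1$, in which $\Gamma(v)$ below consists of $v$ and the remaining agents that $K$ shows to be within distance $t$ of $v$.

> **Lazy SEAR**
>
> Start with an empty slate, $K=\emptyset$, an empty graph $F$ on $\mathcal N$, and a zero counter for every pair. Repeat until $k$ agents are elected:
>
> 1. **Choose a group.** Let $U=\{i:b_i>0\}$. Choose $S\subseteq U$ with $b(S)\ge q$ minimizing $D_K(S)$. Set $t=D_K(S)$.
> 2. **Compute neighborhoods.** Set $F'=F$. Scan the pairs of $K$ inside $U$ of length at most $t$. Add each to $F'$ unless its ends are already within $2h-1$ hops in $F'$. For $v\in U$, let $\Gamma(v)$ be the agents of $U$ within $2h-1$ hops of $v$ in $F'$. Call a pair $\{i,j\}\subseteq S$ *missing* if $j\notin\Gamma(i)$.
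> 3. **Elect.** If some $v\in U$ has $b(\Gamma(v))\ge q$, query all distances from $v$ and elect it. Leave $K$ and $F$ unchanged.
> 4. **Otherwise, probe.** Set $F=F'$ and choose $v,\theta$ as in Lemma 5.1. For each missing pair $e\subseteq S_\theta$, increment its counter. If the new value $j$ has $\sigma(e,j)=1$, query $e$ and add it to $K$.

Here $A_\theta=\{i\in A:b_i\ge\theta\}$. The next lemma says that a probe which is expensive to describe increments many counters. The threshold $\theta$ is needed only because budgets may be fractional. Let $H_k=\sum_{j=1}^k1/j$.

**Lemma 5.1.** *Whenever step 4 is reached, there are $v\in S$ and $\theta\in\{1/k,2/k,\dots,1\}$ such that the number of missing pairs in $S_\theta$ is at least*
$$\frac{q}{6H_k}\bigl(1+|S_\theta\,\triangle\,\Gamma(v)_\theta|\bigr).$$

**Theorem 5.2 (Deterministic Upper Bound).** *Lazy SEAR satisfies $(2h-1)$-PRF and NORP. For all $n,k,h$, there is a table with which, on every instance, it makes*

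- *$O\bigl((n^2/k)\log n+nk\log^3n\bigr)$ queries if $h=1$;*
- *$O\bigl(nq^{1/h}\log^2n+nk\log^3n\bigr)$ queries if $h\ge2$.*

Together with Theorems 4.1 and 4.2, this gives deterministic complexity $\tilde\Theta(n^2/k+nk)$ for every $1\le\alpha<2$. The proof is in Appendix B.

### 5.2. Randomized Selection

Every member of a group of diameter $t$ has the whole group in its ball of radius $t$. We exploit this by sampling the candidates while keeping every voter.

> **Sampled SEAR**
>
> 1. **Sample.** Put each agent in $C$ independently with probability $p=\min\{1,80\ln n/q\}$. Query all distances from $C$.
> 2. **Expand.** For each radius $t$ in increasing order, pass through the unelected $c\in C$ in index order. Elect $c$ if $b(B(c,t))\ge q$.
> 3. **Return** the elected agents, padded arbitrarily to size $k$.

**Theorem 5.3 (Randomized Upper Bound).**

*(a) Sampled SEAR satisfies exact PRF with probability at least $1-2n^{-3}$. In expectation, it uses $O(nk\log n)$ queries and $O(nk\log^2n)$ time.*

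*(b) There is a zero-error algorithm for exact PRF with $O(nk\log n)$ expected queries.*

Part (b) matches Theorem 4.1 up to one logarithm. It certifies the slate from part (a) by querying a sparse random set of pairs (Appendix C).

## 6. Discussion

Whether quadratic cost is necessary depends on how cohesion is defined. It is necessary for the candidate-based axioms. For PRF, the query complexity is $\tilde\Theta(n^2/k+nk)$, and randomization removes the first term.

**Limitations.** The algorithms of Theorems 5.2 and 5.3(b) search over subsets, so they bound queries only. Our randomized algorithms do not guarantee NORP. Our lower bounds do not cover algorithms that may err. They also need high dimension: on the unit sphere in $\mathbb R^d$, querying each agent against a growing basis determines all distances with $nd$ queries. Theorem 5.3(a) applies in any dimension, with expected time $O(nk\log n\,(d+\log n))$ from coordinates.

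**Future work.** Can the deterministic bound be attained in polynomial time? For $\alpha\ge2$, where between $1/\lfloor\alpha\rfloor$ and $1/\lfloor(\alpha+1)/2\rfloor$ is the correct exponent of $q$?

## A. Proofs for Section 4

**Proof of Theorem 4.1.** Let all distances equal $2$, and consider any execution, with output $X$. Suppose some $S\subseteq\mathcal N\setminus X$ of size $\lceil q\rceil$ contains no queried pair. Reducing all distances within $S$ to $1/\alpha$ gives a metric on which the same execution occurs. Now $\alpha D(S)=1$, while every member of $X$ is at distance $2$ from $S$. This contradicts correctness.

The query graph on the $m=n-k$ unselected agents therefore has independence number at most $\lceil q\rceil-1\le(n-1)/k$. By Turán's theorem, a graph on $m$ vertices with independence number at most $a$ has at least $\frac m2(\frac ma-1)$ edges. The number of queries is thus at least
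$$\frac{n-k}{2}\cdot(k-1)\cdot\frac{n-k-1}{n-1}\ \ge\ \frac n4\cdot\frac k2\cdot\frac13.\qquad\square$$

**Proof of Theorem 4.2.** Let $g=\lfloor\alpha\rfloor$ and $r=\lfloor(q/4)^{1/g}\rfloor-1$. If $r<1$, then $q^{1/g}<8$ and Theorem 4.1 suffices. Otherwise, $3r\ge r+2>(q/4)^{1/g}$, so $r\ge q^{1/g}/12$.

The adversary maintains a graph $G$, initially empty. An agent is *open* if its degree in $G$ is below $r$. Let $G^+$ be $G$ together with all pairs of open agents. The adversary answers a query with the distance in $G^+$, truncated at $g+1$. If the answer is at most $g$, it adds a corresponding shortest path to $G$.

Open agents are pairwise adjacent in $G^+$, so a shortest path has at most one edge joining two of them. Hence each query adds at most one edge to $G$, and degrees never exceed $r$. Moreover, $G^+$ only loses edges over time.

Suppose the algorithm returns $X$ after at most $nr/8$ queries. At most $n/4$ agents are not open, and at most $k(r+1)^g\le n/4$ are within $g$ hops of $X$ in $G$. The remaining agents form a set $S$ of size at least $n/2\ge q$.

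Add a clique on $S$ to $G$, and let $\Delta$ be the resulting graph distance truncated at $g+1$. This graph is contained in every version of $G^+$ and contains every recorded path, so $\Delta$ agrees with all answers. But $D(S)=1$, and $\Delta(x,S)=g+1>\alpha$ for all $x\in X$. Thus $X$ violates $\alpha$-PRF. $\square$

**Proof of Theorem 4.3.** Again let all distances equal $2$, and consider any execution, with output $X$. Suppose some $c\notin X$ has $\lceil q\rceil-1$ unqueried partners outside $X$. Reduce its distances to these partners to $1$. The execution is unchanged, but $c$ and its partners now witness a violation of $\alpha$-mJR.

Every unselected agent is therefore in at least $n-k-q$ queries. Since $(k-2)(q-2)\ge0$, this is at least $n/2-2$. Summing over at least $n/2$ agents and dividing by two gives the bound. $\square$

**Realization on the sphere.** For $\alpha=1$, all the instances above have distances in $\{1,2\}$. Let $M$ be the adjacency matrix of the pairs at distance $1$. Then $I+M/n$ is positive definite with unit diagonal, so it is the Gram matrix of $n$ unit vectors in $\mathbb R^n$. Distances $1$ and $2$ become $\sqrt{2-2/n}$ and $\sqrt2$, independently of the instance. The exact axioms depend only on the order of distances, so the bounds carry over.

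## B. Proofs for Section 5.1

### B.1. Progress and Correctness

**Proof of Lemma 5.1.** Choose $v\in S$ minimizing $b(S\setminus\Gamma(v))$, and call the minimum $\mu$. Since $b(\Gamma(v))<q\le b(S)$, we have $b(\Gamma(v)\setminus S)<\mu$. In particular $\mu>0$, and for $0<\theta\le\mu$,
$$1+|S_\theta\triangle\Gamma(v)_\theta|\le1+2\mu/\theta\le3\mu/\theta.\tag{1}$$

By the choice of $v$, every $w\in S$ satisfies $\sum_{i\in S\setminus\Gamma(w)}\min\{b_i,\mu\}\ge\mu$. Multiply by $b_w$ and sum over $w$. Budgets are at most $1$, so $b_w\min\{b_i,\mu\}\le\min\{b_w,b_i,\mu\}$. Writing $u_j$ for the number of missing pairs in $S_{j/k}$, we obtain
$$q\mu\ \le\ 2\sum_{\{w,i\}\text{ missing}}\min\{b_w,b_i,\mu\}\ =\ \frac2k\sum_{j=1}^{k\min\{1,\mu\}}u_j.$$
The equality holds because the budgets and $\mu$ are multiples of $1/k$. Some $j$ in this range therefore has $u_j\ge q\mu k/(2jH_k)$. Take $\theta=j/k$ and apply (1). $\square$

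**Lemma B.1.** *With any table, Lazy SEAR terminates and satisfies $(2h-1)$-PRF and NORP.*

*Proof.* Every pair of $K$ inside $S$ has length at most $t$, so step 2 ensures that
$$\text{no missing pair belongs to }K.\tag{2}$$
As $\sigma(e,L)=1$, counters never exceed $L$. Each probe increments a counter by Lemma 5.1. Each elected agent spends its whole budget and leaves $U$. Also, $b(U)\ge q$ until $k$ agents are elected, so step 1 is always possible. The algorithm therefore terminates with $k$ distinct agents.

*PRF.* The radius $t$ never decreases, because $K$ grows and budgets shrink. Thus all edges of $F'$ have length at most $t$, and $\Gamma(v)\subseteq B(v,(2h-1)t)$. When $v$ is elected, all its payers lie in this ball.

Let $A$ be $\ell$-large. Consider the start of the first iteration with $t>D(A)$, or termination if there is none. At that point $b(A)<q$: at termination all budgets vanish, and otherwise $A\cap U$ would be a better choice in step 1. So $A$ has paid more than $(\ell-1)q$. It has therefore paid for at least $\ell$ elected agents, each within distance $(2h-1)D(A)$ of $A$.

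*NORP.* Let $y$ be the last elected member of $T$. It had positive budget after each $x\in T\setminus\{y\}$ was elected. Every payer for $x$ is thus within distance $\Delta(x,y)\le D(T)$ of $x$. These payers contributed $(|T|-1)q$, and $y$ retained a positive amount. Together with $y$, they number more than $(|T|-1)q$. $\square$

### B.2. Executions Have Short Descriptions

**Lemma B.2.** *With any table, the final graph $F$ has at most $f$ edges, where $f=n(q+k)$ if $h=1$, and $f=n\lceil\log_2n\rceil\bigl((q+k)^{1/h}+1\bigr)$ if $h\ge2$.*

*Proof.* In a probe, every $v\in U$ has $b(\Gamma(v))<q$. At most $k$ budgets are fractional, so
$$|\Gamma(v)|<q+k.\tag{3}$$
Let $\lambda(v)$ be the last probe in which $v\in U$. It exists because the first iteration is a probe. An edge $uv$ enters $F$ no later than probe $\min\{\lambda(u),\lambda(v)\}$.

For $h=1$, charge each edge to an end $v$ with the smaller value of $\lambda$. Its other end belongs to $\Gamma(v)$ in probe $\lambda(v)$, so (3) gives the bound.

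For $h\ge2$, step 2 ensures that $F$ has no cycle of length at most $2h$. Order the agents by $\lambda$ and halve this list recursively. Each edge joins the earlier half $I$ to the later half $J$ of exactly one split. In probe $\min_{v\in J}\lambda(v)$, all of $J$ is in $U$ and all edges between $I$ and $J$ are present.

Suppose these edges contain a subgraph of minimum degree $\delta\ge2$. Start at one of its vertices, chosen in $J$ if $h$ is even and in $I$ otherwise. There are at least $(\delta-1)^h$ non-backtracking walks of length $h$ in the subgraph. They end at distinct vertices of $J$, since there are no short cycles. All these ends are within $h+1\le2h-1$ hops of one vertex of $J$, namely the start or one of its neighbors. By (3), $\delta\le(q+k)^{1/h}+1$.

Repeatedly deleting a vertex of minimum degree shows that the split has at most $(|I|+|J|)((q+k)^{1/h}+1)$ edges. Sum over the $\lceil\log_2n\rceil$ levels. $\square$

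The *transcript* of an execution is the sequence $(P_1,P_2,\dots)$, where $P_j$ is the set of pairs whose counters are incremented in probe $j$.

**Lemma B.3.** *For fixed $n,k,h$, the number of transcripts over all tables and all instances is at most $\exp(\Lambda)$, where $\Lambda=O(f\log n+nk\log^3n)$.*

*Proof.* List the edges of $F$ in order of insertion. List the at most $n+k$ payments in order, giving for each the payer and $k$ times the amount. For probe $j$, record:

- the current lengths of these two lists;
- the agent $v$ and the integer $k\theta$;
- the size $s_j$ and the elements of $S_\theta\triangle\Gamma(v)_\theta$.

The list prefixes determine $F$, the budgets, and all the neighborhoods $\Gamma(\cdot)$ in that probe. The other data then determine $S_\theta$, and hence $P_j$.

Counters never exceed $L$, so $\sum_j|P_j|\le Ln^2/2$. Lemma 5.1 gives
$$\sum_j(1+s_j)\le\frac{6H_k}{q}\cdot\frac{Ln^2}{2}=3H_kL\,nk.$$
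The transcript is thus specified by $O(f+nk\log^2n)$ integers between $0$ and $n^2$. $\square$

### B.3. One Table Works for Every Instance

**Proof of Theorem 5.2.** By Lemma B.1, only the query bound remains. Draw the bits of $\sigma$ independently with $\Pr[\sigma(e,i)=1]=\pi_i:=2^{i-L}$. Then $\pi_L=1$ and $\pi_1\le1/q$.

Fix one of the transcripts $\tau$ counted in Lemma B.3. Let $m(e)\le L$ be the number of its sets that contain $e$, and define
$$Z_\tau(\sigma)=\prod_{e:\,m(e)\ge1}\mathbf 1\bigl[\sigma(e,i)=0\text{ for all }i<m(e)\bigr]\cdot(3/2)^{\sigma(e,m(e))}.$$
Since $\tau$ is fixed, the factors are independent. A factor with $m(e)=1$ has expectation $1+\pi_1/2$. A factor with $m(e)=m\ge2$ has expectation at most
$$(1-\pi_{m-1})(1+\pi_m/2)=1-\pi_{m-1}^2\le1.$$
Hence $\mathbb E Z_\tau\le\exp(n^2\pi_1/4)\le\exp(nk/4)$. Summing over transcripts, some table $\sigma$ satisfies
$$\sum_\tau Z_\tau(\sigma)\le\exp(\Lambda+nk/4).$$

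Run Lazy SEAR with this table on any instance, and let $\tau$ be its transcript. By (2), a pair's counter is never incremented after the pair enters $K$. So every indicator in $Z_\tau(\sigma)$ equals $1$, and $e$ enters $K$ exactly when $m(e)\ge1$ and $\sigma(e,m(e))=1$. Therefore
$$(3/2)^{|K|}=Z_\tau(\sigma)\le\exp(\Lambda+nk/4).$$
Elections use at most $nk$ further queries. The total is $O(f\log n+nk\log^3n)$. Lemma B.2 and the inequality $(q+k)^{1/h}\le q^{1/h}+k$ give the stated bounds. $\square$

## C. Proofs for Section 5.2

### C.1. Sampling Candidates Preserves Exact PRF

For the analysis, let $t$ range over all values of $\Delta$, including $0$, and let each pass visit every agent. Call $v$ *exposed* when it is first visited with $b(B(v,t))\ge q$. Only then reveal whether $v\in C$, and elect $v$ if so. This reproduces Sampled SEAR.

Let $Y$ be the set of agents ever exposed, $X=Y\cap C$ the elected set, and $b^t$ the budgets after pass $t$. Since budgets only decrease,
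$$v\notin Y\quad\Longrightarrow\quad b^t(B(v,t))<q\ \text{ for all }t.\tag{4}$$
By the end of pass $t$, agent $i$ has paid only for members of $X\cap B(i,t)$.

**Lemma C.1.** *With probability at least $1-2n^{-3}$, every ball $B=B(v,t)$ and every integer $\ell\ge1$ satisfy*
$$|B\cap Y|\ge\ell q/2\quad\Longrightarrow\quad|B\cap X|\ge\ell.\tag{5}$$

*Proof.* If $p=1$, then $X=Y$, and (5) follows from $q\ge2$. Otherwise fix $B$ and $\ell$. Consider the first $\lceil\ell q/2\rceil$ membership coins revealed in $B$, adding dummy coins if there are fewer. The next exposed agent is determined by earlier coins, so these are independent Bernoulli($p$) variables.

Their sum has mean $\nu\ge40\ell\ln n\ge2\ell$. By the Chernoff bound, it is below $\ell$ with probability at most $e^{-\nu/8}\le n^{-5\ell}$. Sum over $\ell$ and the at most $n^2$ distinct balls. $\square$

**Proof of Theorem 5.3(a).** Assume (5). If $|X|<k$, at least $q$ budget remains at the largest radius. Then (4) gives $Y=\mathcal N$, and (5) gives $|X|\ge k$, a contradiction. So no padding occurs.

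Suppose an $\ell$-large group $S$ has fewer than $\ell$ members of $X$ within distance $t=D(S)$. Then $b^t(S)\ge q$. Every $v\in S$ has $S\subseteq B(v,t)$, so (4) gives $S\subseteq Y$. Applying (5) to one such ball gives $\ell$ members of $X$ within distance $t$ of $S$, a contradiction.

For the cost, note that $\mathbb E|C|\le80k\ln n$. Sort the $n|C|$ queried distances and sweep through them, handling equal distances together and maintaining the budget in each candidate's ball. At each radius, only candidates whose balls have grown need testing. Each of the at most $n+k$ payments updates at most $|C|$ totals, and each election scans at most $n$ agents. The total time is $O(n+n|C|\log n)$. $\square$

### C.2. Certifying the Slate

**Proof of Theorem 5.3(b).** Run Sampled SEAR. Independently query a set $W$ containing each pair with probability $p$.

A *complaint* is a triple $(S,\ell,t)$, with $\ell\in[k]$, $t\ge0$ and $|S|=\lceil\ell q\rceil$, such that fewer than $\ell$ members of $X$ are within distance $t$ of $S$. It is *refuted* if $W$ contains a pair inside $S$ that is *long*, meaning of length greater than $t$. Accept $X$ if $|X|=k$ and every complaint is refuted. This is decidable from the queried distances, since $X\subseteq C$. Otherwise, query all pairs and run SEAR.

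A group violating PRF contains a set $S$ forming an unrefuted complaint, with $t$ equal to the group's diameter. The output is therefore always correct. It remains to show that rejection has probability $O(n^{-2})$.

Fix an outcome of Sampled SEAR satisfying (5). By rounding $t$ down, it suffices to consider the at most $n^2$ values of $\Delta$. Fix $t$ and $\ell$, and let $s=\lceil\ell q\rceil$. For $a>0$, a complaint with at least $aq/8$ long pairs is unrefuted with probability at most $n^{-10a}$. We divide complaints into two cases.

*Case 1: every $v\in S$ has $|S\setminus B(v,t)|>s/4$.* Then $S$ has at least $s^2/8\ge sq/8$ long pairs. There are at most $n^s$ such sets, so the probability that any is unrefuted is at most $n^{-9s}$.

*Case 2: some $v\in S$ has $|S\cap B(v,t)|\ge3s/4$.* Let $T$ be the set of members of $X$ within distance $t$ of $S$, so $|T|<\ell$. By (5), $B(v,t)$ contains fewer than $s/2$ exposed agents. Hence $|S\setminus Y|>s/4$. Choose $w\in S\setminus Y$ minimizing $x=|S\setminus B(w,t)|$. Then $S$ has at least $sx/8\ge\ell xq/8$ long pairs.

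To count these sets, define
$$A=\{i\in B(w,t):X\cap B(i,t)\subseteq T\}.$$
By the end of pass $t$, agents in $A$ have paid only for members of $T$. Applying (4) to $w$ gives
$$|A|\le b^t(B(w,t))+|T|q<\ell q\le s.$$
Also, $S\cap A=S\cap B(w,t)$. Thus $|S\setminus A|=x$ and $|A\setminus S|<x$, so in particular $x\ge1$.

The set $S$ is determined by $w$, $T$, $S\setminus A$ and $A\setminus S$. For a given $x$, there are at most $n^{1+\ell+2x}\le n^{4\ell x}$ choices. The probability that any is unrefuted is at most $n^{-6\ell x}\le n^{-6}$.

Summing both cases over $t$, $\ell$ and $x$, and adding the failure probability in Lemma C.1, bounds the rejection probability by $O(n^{-2})$. The expected number of queries is $O(pn^2)+O(1)=O(nk\log n)$. $\square$
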